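# Semantic PATE: Private Aggregation of Distributions That Agree Only Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hot PATE shows that output diversity adds nothing to the privacy cost of aggregating a teacher ensemble, provided that the teachers put probability on *identical* responses. Its guarantee is empty when they share many meanings but each phrases them differently.

We ask whether diversity can be transferred in that case. Responses lie in a metric space, and every small ball supported by many teachers, however improbable, must keep its probability once its radius is enlarged by a factor $C$. We first prove that voting cannot achieve this cheaply. If each teacher has $k$ responses in Euclidean space and sends a single message, then $k^{\Omega(1/C^2)}$ bits are needed in total, under any coordination and any aggregation rule. We then give a sampler that does not vote. In every metric space whose balls have at most $N$ points, it achieves $C=O(\log\log N)$ with polylogarithmically many teachers, or constant $C$ with $N^{o(1)}$ teachers. In $\mathbb R^d$, once $C$ is at least doubly logarithmic, it needs $\tilde O(\sqrt d/C)$ teachers plus a polylogarithmic term. The first term is necessary even for teachers with no diversity.

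## 1 Introduction

In the PATE framework [1], sensitive data is split among $n$ teachers, and their answers are aggregated under differential privacy (DP) [2]. In a generative task, teacher $i$ holds a distribution $p^{(i)}$ over a set $V$ of responses. An *ensemble sampler* turns these distributions into one random response, or into the symbol `fail`.

Independent votes split when there are many good responses. Hot PATE [3] solves this by coordinating the votes through shared randomness. If $c\ge\tau$ teachers give a response probability at least $q$, then it is output with probability $\Omega(qc/n)$. The threshold is $\tau=O(\varepsilon^{-1}\log(1/\delta))$, regardless of how small $q$ is.

### 1.1 PATE when teachers paraphrase

Appendix A of [3] separates diversity *within* a teacher from diversity *across* teachers, where each teacher knows its own variant of a shared meaning. Coordination handles only the first kind. The second kind has a known remedy when there is a single meaning: embed the responses and average them privately [4, 5].

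Now suppose that both kinds occur together. Each teacher produces a thousand kinds of record, in its own words. No two teachers share a response, and the average embedding represents none of the records. One could vote on the cells of a random partition. However, cells that are likely to keep nearby points together must be wide, by a factor $\Omega(\log N)$ in some $N$-point spaces [6]. Wide cells merge the meanings that we wanted to preserve.

Does the trade-off between diversity and privacy return when agreement is only approximate?

### 1.2 Overview of Contributions and Roadmap

The trade-off returns for every sampler based on one round of voting, and it almost disappears for general samplers. Section 2 extends the definition in [3] from single responses to balls, with a *distortion* $C$ in the radius.

**Theorem 1 (Informal; see Theorems 2–4).** *Fix $\alpha>0$.*

- ***General metrics.*** *If balls have at most $N$ points, then distortion $O(\log\log N)$ is achievable with $\tau=O(\varepsilon^{-1}\log^{\alpha}N\,\log(N/\delta))$. Constant distortion is achievable with $\tau=O(\varepsilon^{-1}e^{(\ln N)^\alpha}\log(1/\delta))$.*
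- ***Embeddings.*** *For teachers with $k$ responses each in $\mathbb R^d$, the same bounds hold with $N=\mathrm{poly}(nk/\delta)$, after adding $\tilde O(\sqrt d/(C\varepsilon))$ to $\tau$.*
- ***Voting.*** *If each teacher sends one $b$-bit vote, then $nb\ge k^{\Omega(1/C^2)}$, already in dimension $O(\log k)$.*

The table compares the two kinds of sampler for $d=\Theta(\log k)$, $\varepsilon=1$, $\delta=1/k$ and votes of polylogarithmic length.

| | Any voting sampler | Our sampler |
|---|---|---|
| Distortion with $\mathrm{polylog}\,k$ teachers | $\Omega\big(\sqrt{\log k/\log\log k}\big)$ | $O(\log\log k)$ |
| Teachers for large constant distortion | $k^{\Omega(1)}$ | $O\big(e^{(\ln k)^\alpha}\big)$ |

The difficulty is overlap. Giving every supported ball its due probability can count the teachers' mass $N$ times over. Without privacy, one would greedily pick disjoint balls, heaviest first. But one teacher can affect the support of all the balls at once, and so change the entire greedy selection.

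We compute a *fractional* selection instead, and release a single sample from it. Each round reduces the overlap to roughly its $K$th root. It moves the representative of each ball by $O(K)$ radii and only doubles the sensitivity of the logarithms of the weights. After $O(\log\log N)$ rounds, almost no overlap remains. The rounds are modeled on distributed ruling-set algorithms [7, 8].

Section 3 presents the sampler, Section 4 treats embeddings, and Section 5 gives the lower bounds. Related work is in Appendix A, and the longer proofs are in Appendices B–D.

## 2 Diversity-Preserving Aggregation in a Metric Space

Let $V$ be a metric space. Write $B(z,s)$ for a closed ball, $A^s=\bigcup_{z\in A}B(z,s)$ for a neighborhood, and $\bar p=\frac1n\sum_i p^{(i)}$ for the average teacher. The output law of a sampler is denoted by $p$.

Two inputs are *neighbors* if they differ in one teacher. Primes denote quantities computed on a neighboring input. A sampler is $(\varepsilon,\delta)$-DP if $p(A)\le e^\varepsilon p'(A)+\delta$ for all neighbors and all events $A\subseteq V\cup\{\texttt{fail}\}$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

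**Definition 1.** A sampler is *$(\tau,\beta,C)$-diversity-preserving at radius $r$* if the following hold on every input.

1. **Transfer.** For $z\in V$ and $q\in(0,1]$, let $c_{z,q}$ be the number of teachers with $p^{(i)}(B(z,r))\ge q$. If $c_{z,q}\ge\tau$, then
$$p(B(z,Cr))\ge\beta\,\frac{c_{z,q}}{n}\,q .$$
2. **Relevance.** For every measurable $A\subseteq V$, we have $p(A)\le\bar p(A^{Cr})$.

At $r=0$ this is Definition 1 of [3], with its strongest relevance constant. Transfer is required for all balls simultaneously, with no additive error. We do not assume that the responses form separated clusters.

## 3 Ensemble Thinning

In this section $V$ is countable, $B(y)$ means $B(y,r)$, and $|B(y)|\le N$ for all $y$. We assume $N\ge16$.

**Sizes.** The mass of a ball after discarding its $j$ strongest supporters is
$$R_j(y)=\frac1n\min_{|I|\le j}\ \sum_{i\notin I}p^{(i)}(B(y)).$$
Fix $\varepsilon_0\in(0,1]$ and an integer $T_0\ge0$, and set $T=\lceil\varepsilon_0^{-1}\ln(1+2N/\delta)\rceil$. Let $\pi_j\propto e^{\varepsilon_0j}$ be a distribution on $\{0,\dots,T\}$. Since $1/\pi_0\ge\int_0^Te^{\varepsilon_0t}\,dt$,
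$$N\pi_0\le\varepsilon_0\delta/2. \tag{1}$$
The *size* $S_y$ is the random variable equal to $R_{T_0+j}(y)$ with probability $\pi_j$. Expectations over sizes are finite sums, which the sampler computes exactly.

**Weightings.** A *weighting* is a function $a:V\times[0,1]\to[0,1]$ that is nondecreasing in its second argument. It specifies how much of each ball we keep at each size. Its *load* and *congestion* are
$$L_a(x,q)=\sum_{y\in B(x)}\mathsf E\big[a(y,S_y)\,\mathbf 1\{S_y\ge q\}\big],\qquad M_a(y,q)=\max\Big\{1,\ \max_{x\in B(y)}L_a(x,q)\Big\}.$$
Both are nonincreasing in $q$. We write $\|a\|=\sup_xL_a(x,0)$. The weighting $a_0\equiv1$ has $\|a_0\|\le N$.

We say that $w$ *follows $a$ within $h$* if, whenever $L_a(x,q)\ge1$, some $\tilde x\in B(x,hr)$ has $L_w(\tilde x,q)\ge1$. These distances add under composition. Our goal is a weighting that follows $a_0$, has load close to $1$, and is insensitive to any one teacher.

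### 3.1 Privacy properties

**Claim 1.** *For neighboring inputs and any nondecreasing $\phi:[0,1]\to[0,\infty)$,*
$$\mathsf E\,\phi(S_y)\le e^{\varepsilon_0}\,\mathsf E\,\phi(S'_y)+\pi_0\,\phi\big(\bar p(B(y))\big).$$

*Proof.* Discarding the differing teacher shows that $R_{j+1}\le R'_j$. Also $\pi_{j+1}=e^{\varepsilon_0}\pi_j$. Together these bound the terms of the expectation with $j\ge1$. For the term $j=0$, use $R_{T_0}(y)\le\bar p(B(y))$. ∎

A weighting computed from the input has *gain* $g\ge1$ if $a\le e^{2(g-1)\varepsilon_0}a'$ pointwise for all neighbors. Thus $a_0$ has gain $1$.

**Claim 2.** *Let $a$ and $u$ be weightings of gain $g$, and let $f,D>0$ be constants. Then $a\cdot\min\{1,f/M_u\}$ is a weighting of gain $2g$, and $a\cdot M_u^{-D}$ is a weighting of gain $(1+D)g$.*

*Proof.* Both multipliers lie in $[0,1]$ and are nondecreasing in $q$, so both products are weightings. Apply Claim 1 to $\phi(s)=u(y,s)\mathbf 1\{s\ge q\}$ and sum over $y\in B(x)$. By (1),
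$$L_u(x,q)\le e^{(2g-1)\varepsilon_0}L'_{u'}(x,q)+\varepsilon_0 .$$
Congestion is at least $1$, so $M_u\le(e^{(2g-1)\varepsilon_0}+\varepsilon_0)M'_{u'}\le e^{2g\varepsilon_0}M'_{u'}$. The same holds with the inputs exchanged. The two multipliers therefore change by factors of at most $e^{2g\varepsilon_0}$ and $e^{2Dg\varepsilon_0}$, respectively. ∎

### 3.2 Properties of thinning

We use two operations. Each takes a weighting $a$, an integer $K\ge2$, and a bound $\Delta>1$ such that $\|a\|\le\Delta$ on every input. Let $f=\Delta^{1/K}$.

> **Thin.** Return $w=a\cdot\min\{1,f/M_a\}$.
>
> **Sweep.** Let $D=\log_2\Delta$, and let $\theta_l\propto f^l$ be a distribution on $\{0,\dots,K\}$.
> 1. For $l=0,\dots,K$, set $u_l=\theta_l\,a\cdot M_{u_{<l}}^{-D}$, where $u_{<l}=\sum_{j<l}u_j$.
> 2. For $l=K,\dots,0$, set $v_l=u_l\cdot M_{v_{>l}}^{-D}$, where $v_{>l}=\sum_{j>l}v_j$.
> 3. Return $w=\sum_lv_l$.

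Both reduce the load to roughly $f$. Thin pays for a large $K$ in distance, and Sweep pays for it in gain. The proofs are in Appendix B.

**Lemma 1 (Thin).** *The output satisfies $\|w\|\le f(1+\ln(\Delta/f))$ and follows $a$ within $2K$. The gain at most doubles.*

**Lemma 2 (Sweep).** *The output satisfies $\|w\|\le7f$ and follows $a$ within $4$. The gain grows by a factor of at most $(1+\log_2\Delta)^{2K}$.*

Iterating these operations gives the weighting we need.

**Lemma 3.** *Fix $\alpha,\eta\in(0,1)$. There is a weighting $a$ of gain $g$ that follows $a_0$ within $h$ and has $\|a\|\le1/(1-\eta)$, with either of the following choices:*

- *(a) $h=O(\log\log N)$ and $g=O(\log^\alpha N)$;*
- *(b) $h=O(1)$ and $g\log N=O(e^{(\ln N)^\alpha})$.*

*The numbers $g$ and $h$ depend only on $N$, $\alpha$ and $\eta$.*

### 3.3 Ensemble samplers

From here on, implied constants in upper bounds may depend on $\alpha$ and $\beta$.

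**Theorem 2 (General metrics).** *Fix $\alpha,\beta\in(0,1)$. There are $(\varepsilon,\delta)$-DP samplers that are $(\tau,\beta,C)$-diversity-preserving at radius $r$ with*

- *(a) $C=O(\log\log N)$ and $\tau=O\big(T_0+\varepsilon^{-1}\log^\alpha N\,\log(N/\delta)\big)$;*
- *(b) $C=O(1)$ and $\tau=O\big(T_0+\varepsilon^{-1}e^{(\ln N)^\alpha}\log(1/\delta)\big)$.*

*Here $T_0\ge0$ is any integer. Moreover, $p(A)\le\bar p(A^r)$ for all $A\subseteq V$, and $p(y)>0$ only if more than $T_0$ teachers have mass in $B(y)$.*

*Proof.* Let $\eta=(1-\beta)/3$. Take $a,g,h$ from Lemma 3, and set
$$\varepsilon_0=\frac{\eta\varepsilon}{4g},\qquad \tau=\Big\lceil\frac{T_0+T}{\eta}\Big\rceil,\qquad C=h+1 .$$
These have the stated orders. The sampler outputs $y$ with probability
$$p(y)=(1-\eta)^2\,\mathsf E\big[a(y,S_y)\,S_y\big],$$
and fails with the remaining probability. If $p(y)>0$, then $R_{T_0}(y)>0$, which gives the last assertion of the theorem.

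*Relevance.* Use $S_y\le\bar p(B(y))$ and exchange the order of summation:
$$p(A)\le(1-\eta)^2\sum_{x\in A^r}\bar p(x)\,L_a(x,0)\le(1-\eta)\,\bar p(A^r).$$
In particular, $p$ is well defined and $p(\texttt{fail})\ge\eta$.

*Transfer.* Suppose $c=c_{z,q}\ge\tau$. Every value of $S_z$ is at least $(c-T_0-T)q/n\ge q^*$, where $q^*=(1-\eta)cq/n$. Hence $L_{a_0}(z,q^*)\ge1$, and some $x\in B(z,hr)$ has $L_a(x,q^*)\ge1$. Therefore
$$p(B(z,Cr))\ge p(B(x))\ge(1-\eta)^2q^*\ge\beta cq/n .$$

*Privacy.* Claim 1 with $\phi(s)=a(y,s)\,s$ gives
$$p(y)\le e^{2g\varepsilon_0}p'(y)+\pi_0\,\bar p(B(y)).$$
We have $\sum_y\bar p(B(y))\le N$. By (1), it follows that $p(A)\le e^{\eta\varepsilon/2}p'(A)+\delta/2$ for all $A\subseteq V$. Applying this with the inputs exchanged,
$$p(\texttt{fail})-p'(\texttt{fail})=p'(V)-p(V)\le\eta\varepsilon+\delta/2\le\varepsilon\,p'(\texttt{fail})+\delta/2 .$$
Adding the two bounds proves $(\varepsilon,\delta)$-DP. ∎

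**Implementation.** Balls of size zero affect neither the output nor any load with $q>0$. Only points within $2r$ of the teachers' supports are therefore needed. Given lists of the relevant balls, the number of arithmetic operations is polynomial in $N$, $T$ and the total support size.

## 4 Aggregation in an Embedding Space

A net in $\mathbb R^d$ has $\log N=\Theta(d)$, so Theorem 2 alone would require more than $d$ teachers. We do better by choosing a meaning in a low-dimensional projection and then locating it by a private average. The costs of the two stages add.

**Theorem 3 (Embeddings).** *Fix $\alpha,\beta\in(0,1)$. Let each teacher be supported on at most $k$ points of $\mathbb R^d$, and put $\Lambda=\ln(8nk/\delta)$. For every $r>0$ and $\lambda\ge1$, there are $(\varepsilon,\delta)$-DP samplers that are $(\tau,\beta,C)$-diversity-preserving at radius $r$ with*

- *(a) $C=\lambda+O(\log\Lambda)$ and $\displaystyle\tau=O\Big(\frac{\sqrt{d\log(1/\delta)}}{\lambda\varepsilon}+\frac{\Lambda^{1+\alpha}}{\varepsilon}\Big)$;*
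- *(b) $C=\lambda+O(1)$ and $\displaystyle\tau=O\Big(\frac{\sqrt{d\log(1/\delta)}}{\lambda\varepsilon}+\frac{e^{\Lambda^\alpha}}{\varepsilon}\Big)$.*

The proof is in Appendix C. No bound on the norms of the points is needed.

**Remark 1 (Sample access).** Arbitrary teachers can be handled from samples alone, if transfer is needed only for $q\ge q_0$. Fix $\eta\in(0,1)$ and replace each teacher by the empirical distribution of $k=\lceil\eta^{-4}/q_0\rceil$ independent samples. Privacy and relevance are preserved by averaging over the samples.

By Chebyshev's inequality, a supporter of a ball gives it empirical mass below $(1-\eta)q$ with probability at most $\eta^2$. By Markov's inequality, this happens to more than an $\eta$ fraction of the supporters with probability at most $\eta$. Transfer thus holds for $q\ge q_0$ with parameters $\tau/(1-\eta)$ and $(1-\eta)^3\beta$.

## 5 Lower Bounds

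A *voting sampler with $b$-bit votes* draws shared randomness $\rho$ independently of the input. Teacher $i$ sends $m_i=f_i(p^{(i)},\rho)\in\{0,1\}^b$, and the output is a function of $(m_1,\dots,m_n,\rho)$. All private coins can be included in $\rho$. Only the output has to be private, so $\rho$ may stay secret.

This model includes independent and coordinated voting. It also includes their combinations with truncation, embeddings, hashing or sketches, when these are applied to each teacher separately.

**Theorem 4 (Voting).** *Let $C\ge1$, $\beta\in(0,1]$, $b\ge1$, $k\ge2$ and $d\ge10\ln(2k/\beta)$. Consider a $(1,\beta/(30n))$-DP voting sampler with $b$-bit votes, for teachers supported on at most $k$ points of $\mathbb R^d$. Suppose it satisfies transfer with parameters $(\tau,\beta,C)$, for some $\tau\le n$ and some $r>0$. Then*
$$(nb)^4\ \ge\ \frac\beta2\,k^{1/(800C^2)} .$$

The proof, in Appendix D, hides one approximately shared response among each teacher's $k-1$ unrelated ones. Privacy rules out relying on a single informative vote. Hypercontractivity shows that two informative votes occur together with probability much smaller than $1/k$.

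For general samplers we use a theorem of Peter, Tsfadia and Ullman [9, Theorem 1.9]. Let $\lambda\ge1$. Suppose that for every $\gamma\ge0$ there is a $(1,\beta/(4n))$-DP mechanism with the following property: given $n$ points of $\{\pm1\}^d$ with Euclidean diameter at most $\gamma$, it returns a point within $\lambda\gamma$ of their mean with probability at least $\beta$. Their theorem states that then
$$n=\Omega\left(\frac{\sqrt d/\lambda}{\log^{1.5}(d/(\beta\lambda))}\right).$$

**Corollary 1.** *Fix $\beta$. Under $(1,\beta/(4n))$-DP, transfer in $\mathbb R^d$ with any $\tau\le n$ requires $n=\tilde\Omega(\sqrt d/C)$, even for $k=1$. Transfer in all $N$-point metric spaces requires $n=\tilde\Omega(\sqrt{\log N}/C)$.*

*Proof.* Run the sampler on point masses at $x_1,\dots,x_n$, scaled so that $r=\gamma$. Transfer at $z=x_1$ and $q=1$ gives a mechanism as above with $\lambda=C+1$. For $\gamma=0$, use a radius below $1/C$ and round the output to the cube. For the second statement, take $V=\{\pm1\}^d$ with $d=\lfloor\log_2N\rfloor$. ∎

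Thus, for constant $\varepsilon$ and $\lambda\ge\log\Lambda$, the number of teachers in Theorem 3(a) is optimal up to polylogarithmic factors. In Theorem 2(a), some power of $\log N$ is unavoidable.

## Conclusion

When teachers agree only approximately, voting has a cost polynomial in their diversity at every constant distortion. Thinning reduces this to an additive polylogarithmic cost at doubly logarithmic distortion. Our guarantees concern one sample, and further samples can be accounted for by composition.

We do not know whether constant distortion and polylogarithmically many teachers can be achieved together. The optimal exponent of $\log N$ in Theorem 2(a) also remains open, between $1/2$ and $1$.

## A Related Work

The closest work is Hot PATE [3], from which we take the notions of transfer and relevance. Coordinated sampling is also used for private learning in [10, 11]. These methods rely on overlap between the distributions being aggregated. Our teachers may have disjoint supports.

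Wu et al. [4] aggregate embeddings or keywords of sampled responses. Bao et al. [12] find heavy cells in a randomly shifted grid of embeddings. Narang et al. [13] smooth teacher distributions by semantic similarity before taking a consensus, with the aim of defending against subliminal learning.

When each teacher is a single point, our problem is close to private averaging [5] and to locating a small cluster [14]. Projecting and then lifting by a private average, as in Theorem 3, is standard in private clustering [15]. In those problems an individual contributes one point, whereas a teacher here contributes to many clusters.

Gu et al. [16] release a whole Wasserstein barycenter, protecting one atom of one input distribution. Their error either decays with exponent $O(1/d)$ or grows polynomially with the number of output atoms. Takakura et al. [17] minimize the worst-case Wasserstein error of private sampling. Bounds of these types do not guarantee the transfer of each rare ball.

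Several of our ingredients have precedents. Claim 1 is the index shift behind the shifted inverse mechanism [18]. The doubly logarithmic schedule follows the degree reduction of Gfeller and Vicari [7]. The first pass of Sweep is a fractional version of the sparsification of Kothapalli and Pemmaraju [8], and its reverse pass follows the semi-kernel idea of Chvátal and Lovász [19]. What we add is a form of these reductions that respects the order of the sizes and is multiplicatively stable in every coordinate. Hypercontractivity is a familiar tool for bounding agreement between noisy copies [20, 21]. Theorem 4 combines it with privacy to handle arbitrary votes and aggregators.

## B Properties of Thinning

An *item* is a pair $(y,j)$ with $0\le j\le T$. Its size is $s=R_{T_0+j}(y)$ and its $a$-weight is $\pi_j\,a(y,s)$. Thus $L_a(x,q)$ is the total $a$-weight of the items in $B(x)$ of size at least $q$.

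**Proof of Lemma 1.** The gain bound is Claim 2.

*Load.* Fix $x$ and list the items in $B(x)$ of positive $a$-weight in nonincreasing order of size. Let $\omega_m$ be the $a$-weight of the $m$th item, and let $W_m=\omega_1+\dots+\omega_m$. Since $y\in B(x)$ implies $x\in B(y)$, the congestion at the $m$th item is at least $W_m$. Therefore
$$L_w(x,0)\le\sum_m\omega_m\min\{1,f/W_m\}\le\int_0^\Delta\min\{1,f/t\}\,dt=f\big(1+\ln(\Delta/f)\big).$$

*Following.* Suppose $L_a(x,q)\ge1$. As long as some $\tilde x\in B(x,2r)$ has $L_a(\tilde x,q)>fL_a(x,q)$, replace $x$ by $\tilde x$. Loads are at most $f^K$, so there are fewer than $K$ moves.

At the final point $x$, every $y\in B(x)$ and $s\ge q$ satisfy
$$M_a(y,s)\le M_a(y,q)\le fL_a(x,q).$$
Each item counted by $L_a(x,q)$ therefore keeps at least a $1/L_a(x,q)$ fraction of its weight. Hence $L_w(x,q)\ge1$. ∎

**Proof of Lemma 2.** We have $v_l\le u_l\le\theta_la$, so all the partial sums are weightings. A sum of weightings of gain $g$ has gain $g$. There are $2K$ steps with a nonempty partial sum, and by Claim 2 each multiplies the largest gain so far by at most $1+D$.

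*Following.* Let $u=\sum_lu_l$ and suppose $L_a(x,q)\ge1$. Assume that $L_u(\cdot,q)<1$ throughout $B(x,2r)$. Then $M_{u_{<l}}(y,s)=1$ for all $l$, all $y\in B(x)$ and all $s\ge q$. So $u(y,s)=a(y,s)$ for these $y$ and $s$, and $L_u(x,q)\ge1$, a contradiction. Thus $u$ follows $a$ within $2$. The same argument, using $v_{>l}\le w$, shows that $w$ follows $u$ within $2$.

*Load.* Fix $x$. Each item in $B(x)$ has one copy in each layer $l$, carrying its $v_l$-weight. Call a copy at $y$ of size $s$ *suppressed* if $M_{u_{<l}}(y,s)\ge2$ or $M_{v_{>l}}(y,s)\ge2$. Since $2^D=\Delta$, such a copy has $v_l(y,s)\le\theta_la(y,s)/\Delta$. The suppressed copies thus have total weight at most $1$.

If there are other copies, choose one of smallest size $q$, and let $l$ be its layer. The total weight of the unsuppressed copies is at most
$$L_w(x,q)\le L_{u_{<l}}(x,q)+L_{u_l}(x,q)+L_{v_{>l}}(x,q).$$
The first and third terms are below $2$, because the chosen copy is not suppressed. If $l=0$, the middle term is at most $\theta_0\Delta\le1$. If $l\ge1$, then $u_l\le fu_{l-1}$, because $M_{u_{<l}}\ge M_{u_{<l-1}}$. The middle term is then at most $fL_{u_{<l}}(x,q)<2f$. Altogether, $L_w(x,0)\le2f+5\le7f$. ∎

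**Proof of Lemma 3.** We track the data-independent bound $\xi=\ln\Delta$, starting from $\xi=\ln N$.

(a) Apply Thin repeatedly with $K=\lceil2^{1+1/\alpha}\rceil$. One application replaces $\xi$ by
$$F(\xi)=\xi/K+\ln\big(1+(1-1/K)\xi\big).$$
The function $F$ is continuous and increasing, and $0<F(\xi)<\xi$ for $\xi>0$. Its iterates therefore tend to $0$.

There is a constant $\xi_0=\xi_0(K)\ge1$ above which $F(\xi)\le2\xi/K\le2^{-1/\alpha}\xi$. So $\lceil\alpha\log_2\ln N\rceil$ applications give $\xi\le\xi_0$. A further $O(1)$ applications give $\xi\le\eta$, and then $\|a\|\le e^\eta\le1/(1-\eta)$. Each application doubles $g$ and adds $2K$ to $h$, which gives the stated bounds.

(b) Let $m=\lceil2/\alpha\rceil$, and apply Sweep $m$ times with $K=\lceil(\ln N)^{1/m}\rceil\ge2$. Each application replaces $\xi$ by $\xi/K+\ln7$. Hence $\xi=O(\log N)$ throughout, and $\xi\le1+2\ln7$ at the end. Finish with $O(1)$ applications of Thin, as in (a). Then $h=O(1)$ and $\ln g=O((\ln N)^{\alpha/2}\ln\ln N)$, which implies the stated bound. ∎

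## C Further Details on Embeddings

**Proof of Theorem 3.** Put $\delta_1=(1-\beta)\delta/10$ and $\beta_1=(1+\beta)/2$. Call a linear map $\Pi:\mathbb R^d\to\mathbb R^t$ *good* for a set if it preserves all distances in that set up to a factor of $2$ in each direction. By the Johnson–Lindenstrauss lemma [22], for some $t=O(\Lambda)$ there is a random $\Pi$ that is good for any fixed set of at most $(n+1)k$ points with probability at least $1-\delta_1$.

Let $W=(2r/\sqrt t)\mathbb Z^t$, and let $\psi(x)$ be a nearest point of $W$ to $\Pi x$, with ties broken by a fixed rule. Then $\|\psi(x)-\Pi x\|\le r$. A ball of radius $R$ in $\mathbb R^t$ has volume at most $(2\pi eR^2/t)^{t/2}$. Comparing volumes with $R=5r$ shows that a ball of radius $4r$ contains at most $N=11^t$ points of $W$.

The sampler proceeds as follows.

1. Draw $\Pi$. Fail unless it is good for the union of the supports.
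2. Run Theorem 2 on $W$ at radius $4r$, on the images of the teachers under $\psi$, with parameters $\alpha/2,\beta_1,\varepsilon/2,\delta_1,T_0$. Let $C_1$ be its distortion. Fail if it fails, and otherwise let $y$ be its output.
3. Call a support point $x$ *eligible* if $\|\psi(x)-y\|\le4r$. Each teacher that has an eligible point submits its lexicographically first one. Let $\bar x(y)$ be the mean of the submissions.
4. Draw $G\sim\mathcal N(0,s^2I_d)$, where $s=\lambda r/(\sqrt d+\sqrt{2\ln(1/\delta_1)})$. Output $\bar x(y)+G$ if $\|G\|\le\lambda r$, and fail otherwise.

By Gaussian concentration, step 4 fails with probability at most $\delta_1$. Two eligible points have images under $\Pi$ within $10r$ of each other. If $\Pi$ is good for them, they are within $20r$ of each other.

Let $T_0$ be the least positive integer with
$$s>\frac{20r}{T_0}\cdot\frac{\sqrt{2\ln(1.25/\delta_1)}}{\varepsilon/2}. \tag{2}$$
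Then $T_0=O\big(1+(\sqrt{d\log(1/\delta)}+\log(1/\delta))/(\lambda\varepsilon)\big)$. Since $\ln N=O(\Lambda)$, Theorem 2 gives the stated values of $\tau$. We take $C=8C_1+12+\lambda$.

*Privacy.* Fix neighboring inputs and a map $\Pi$ that is good for all their supports. If $y$ is possible under either input, then both inputs produce at least $T_0$ submissions for it. The two lists differ by at most one replacement, insertion or deletion, so their means differ by at most $20r/T_0$.

By (2) and the Gaussian mechanism [23, Theorem A.1], the two laws of $\bar x(y)+G$ are $(\varepsilon/2,\delta_1)$-indistinguishable. The truncation in step 4 changes each law by at most $\delta_1$ in total variation, so it raises the additive term to at most $4\delta_1$. Composing with step 2 gives $(\varepsilon,5\delta_1)$. A bad $\Pi$ adds at most $\delta_1$, and $6\delta_1\le\delta$.

*Transfer.* Suppose $c_{z,q}\ge\tau$, and fix a map $\Pi$ that is good for the supports together with $z$. Support points in $B(z,r)$ are sent by $\psi$ into $B(\psi(z),4r)$. So $\|y-\psi(z)\|\le4C_1r$ with probability at least $\beta_1qc_{z,q}/n$.

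In that event every eligible $x$ has $\|\Pi x-\Pi z\|\le(4C_1+6)r$. Hence $\|\bar x(y)-z\|\le(8C_1+12)r$. Allowing for a bad $\Pi$ and for failure in step 4, the transfer constant is at least $(1-\delta_1)^2\beta_1\ge\beta$.

*Relevance.* Fix a map $\Pi$ that passes step 1. An output in $A$ requires $y\in Y$, where $Y$ is the set of possible $y$ with $\bar x(y)\in A^{\lambda r}$. By the stronger relevance bound in Theorem 2, the probability of this is at most the $\bar p$-mass of the points eligible for some $y\in Y$. Each such point is within $20r$ of the corresponding $\bar x(y)$. It therefore lies in $A^{(20+\lambda)r}\subseteq A^{Cr}$. Averaging over $\Pi$ completes the proof. ∎

## D The Lower Bound for Voting

**Proof of Theorem 4.** We may assume $nb\le k$. Let
$$\delta=\frac{\beta}{30n},\qquad\sigma=\frac1{20C},\qquad\mu=\sqrt{1-\sigma^2}.$$
Rescale so that $r=2\sigma\sqrt d$, which gives $Cr=\sqrt d/10$.

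We use two facts about a standard Gaussian $G$ in $\mathbb R^d$. For any fixed $y$,
$$\Pr[\|G\|>2\sqrt d]\le e^{-d/2},\qquad\Pr[\|G-y\|\le0.3\sqrt d]\le(0.09e)^{d/2}\le2^{-d}. \tag{3}$$
The first is Gaussian concentration. The second multiplies the volume of the ball by the maximum density.

Draw a standard Gaussian $z$. A *null* teacher is uniform on $k$ independent standard Gaussians. A *planted* teacher is the same, except that its first point is $\mu z+\sigma G_i$ for a fresh standard Gaussian $G_i$. Say that the output *hits* $z$ if it lies in $B(\mu z,Cr)$. Let $H_I$ be the probability of a hit when exactly the teachers in $I$ are planted.

**All or no teachers planted.** With probability at least $1-ne^{-d/2}\ge1/2$, all planted points lie in $B(\mu z,r)$. Transfer with $q=1/k$ then applies. With no planted teacher, the output is independent of $z$ and (3) applies. Hence
$$H_{[n]}\ge\frac{\beta}{2k},\qquad H_\emptyset\le2^{-d}. \tag{4}$$

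**One teacher planted.** Generate all $k$ points of teacher $i$ as $\mu z_j+\sigma G_{ij}$, with independent standard Gaussians $z_j$ and $G_{ij}$. Let $X$ be the number of $z_j$ that are hit. By symmetry, $H_{\{i\}}=\mathsf EX/k$. Also $X\le\mathbf 1\{X\ge1\}+\binom X2$.

Replacing teacher $i$ by an independent null teacher makes the output independent of all the $z_j$. Privacy and (3) thus give $\Pr[X\ge1]\le ek2^{-d}+\delta$. Two points $z_j$ that are both hit are within $0.3\sqrt d$ of each other, so $\mathsf E\binom X2\le\binom k22^{-d}$. Therefore
$$H_{\{i\}}\le(\delta+2k^22^{-d})/k. \tag{5}$$

**Informative votes.** Fix $\rho$. Let $P_i$ be the law of $m_i$ for a null teacher, and let $P_i(\cdot\mid x)$ be its law given that the first point is $x$. The vote is a symmetric function of $k$ independent points. Its mutual informations with these points are equal and sum to at most $b\ln2$. So, for a standard Gaussian $x$,
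$$\mathsf E_x\,\mathrm{KL}\big(P_i(\cdot\mid x)\,\big\|\,P_i\big)\le(b\ln2)/k .$$

Put $\nu=1+1/n$ and
$$\phi_i(x)=\sum_m\big(P_i(m\mid x)-\nu P_i(m)\big)_+\in[0,1].$$
The function $t\ln t-t+1$ is convex and nonnegative, and its slope at $\nu$ is $\ln\nu\ge(\ln2)/n$. Hence $(t-\nu)_+\le\frac n{\ln2}(t\ln t-t+1)$ for all $t\ge0$. Applying this to the likelihood ratio gives $\mathsf E\phi_i\le nb/k$.

Given $z$, a planted teacher's vote has law $P_i^z=\mathsf E_GP_i(\cdot\mid\mu z+\sigma G)$. Split this law as
$$P_i^z=\min\{P_i^z,\nu P_i\}+(P_i^z-\nu P_i)_+ ,$$
and call the vote *informative* when it is drawn from the second part. Given $z$ and $\rho$, these events are independent across teachers. By convexity, the probability of the $i$th event is at most
$$U\phi_i(z):=\mathsf E_G\,\phi_i(\mu z+\sigma G).$$

Gaussian hypercontractivity [24] states that $\|U\phi\|_2\le\|\phi\|_{1+\mu^2}$, with norms taken under the standard Gaussian measure. Since $0\le\phi_i\le1$ and $2/(1+\mu^2)\ge1+\sigma^2/2$,
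$$\|U\phi_i\|_2^2\le(\mathsf E\phi_i)^{2/(1+\mu^2)}\le(nb/k)^{1+\sigma^2/2}.$$
By Cauchy–Schwarz, any two given votes are both informative with probability at most $(nb/k)^{1+\sigma^2/2}$.

**Combining the cases.** Plant all the teachers, and condition on $z$ and $\rho$. The part of the joint law of the votes in which none is informative is at most $\nu^n\prod_jP_j$. The part in which only vote $i$ is informative is at most $\nu^{n-1}P_i^z\prod_{j\ne i}P_j$. Since $\nu^n\le e$, averaging over $z$ and $\rho$ gives
$$H_{[n]}\le eH_\emptyset+e\sum_iH_{\{i\}}+\binom n2\Big(\frac{nb}k\Big)^{1+\sigma^2/2}.$$

Multiply by $k$, and use (4), (5) and $n\le k$:
$$\frac\beta2\le en\delta+9k^32^{-d}+\frac12(nb)^4\,k^{-\sigma^2/2}.$$
The first term on the right is below $\beta/10$. The second is below $\beta/50$, because $2^{-d}\le(\beta/2k)^6$ and $k\ge2$. Hence $(nb)^4\ge(\beta/2)\,k^{\sigma^2/2}$, and $\sigma^2/2=1/(800C^2)$. ∎
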